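\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{charter}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Up}{\mathrm{Up}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\setlist[itemize]{leftmargin=*}

\title{Half-Stable Fractional Matchings with Exact Incentive Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent No two-sided matching mechanism is both stable and incentive compatible. Narang and Narahari showed that this remains true for fractional matchings with non-negative cardinal utilities, and asked whether incentive compatibility can be recovered by relaxing stability. We show that it can, at the loss of a factor of two, in markets of every size. Our mechanism is exactly incentive compatible for both sides and resists manipulation by coalitions. Its output is $1/2$-stable: no man and woman can both more than double their utilities by leaving together. The mechanism is also \emph{universally} incentive compatible, that is, a lottery over incentive compatible mechanisms with integral outputs. We prove that the factor of two is optimal in this class: no smaller constant can be guaranteed in all sufficiently large markets. If, in addition, agents may never be matched to partners they value at zero, then no universally incentive compatible mechanism guarantees any constant factor, either for stability or for the size of the matching. Both impossibility results follow from a theorem on a random market with linearly many pairs of agents who like each other. A universally incentive compatible mechanism matches only a vanishing fraction of these pairs.
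\end{abstract}

\section{Introduction}
A clearinghouse for a two-sided market has two basic goals. Participants should have no reason to misreport their preferences, and no two of them should want to abandon the outcome for each other. Gale and Shapley \cite{gs} showed how to meet the second goal, stability. Roth \cite{roth} showed that it cannot be met together with the first, incentive compatibility. The usual response is to keep stability and give up incentive compatibility for one side. This paper keeps incentive compatibility for everyone and asks how much stability must be given up.

\subsection{Approximately Stable Fractional Matchings}
In a fractional matching, agents divide their time, or their probability of being matched, among several partners. When agents have cardinal utilities, the temptation to leave such a matching can be measured. Following Caragiannis et al.\ \cite{cfkv}, a fractional matching is $\epsilon$-stable if, in every man--woman pair, at least one agent already receives a $1-\epsilon$ fraction of its utility for the other. This is a guarantee for each pair, and not an average over the market.

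Narang and Narahari \cite{nn} began the study of incentives in this model. They showed that fractional matchings do not escape Roth's theorem. They also observed that the average of the two Gale--Shapley matchings is $1/2$-stable and that a lie can at most double an agent's utility under it. They asked whether these bounds can be improved, and whether relaxing stability makes exact incentive compatibility possible.

The familiar truthful mechanisms give little reason for hope. With $n$ agents per side, the uniform matching and random serial dictatorship can both leave a pair whose members would multiply their utilities by $n$ by leaving.

\subsection{Our Contributions}
We work in the model of \cite{nn}: utilities are non-negative, and a fractional matching need not use all of an agent's capacity.
\begin{itemize}
\item In Section~\ref{sec:path} we answer both questions. We give a mechanism that is \emph{exactly} incentive compatible for both sides and $1/2$-stable on every instance. It also resists coalitional manipulations, and its stability guarantee extends from pairs to all coalitions. It can be run by tossing one fair coin between two incentive compatible integral mechanisms, so it is universally incentive compatible.
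\item In Section~\ref{sec:lower} we show that $1/2$ is the exact threshold for universally incentive compatible mechanisms. For every $\epsilon<1/2$, none of them is $\epsilon$-stable once the market is large enough. We assume no anonymity, efficiency, non-bossiness or resistance to coalitions.
\item Our mechanism may match an agent, with weight $1/2$, to a partner it values at zero. We show that for universally incentive compatible mechanisms, some use of such pairs is unavoidable. Without them, no constant factor of stability is possible, and neither is any constant approximation to the largest matching of mutually acceptable pairs.
\end{itemize}
The mechanism is simple, and most of the paper is devoted to the impossibility results. These concern universal incentive compatibility. We do not settle whether a mechanism that is incentive compatible only in expectation can beat $1/2$.

\subsection{Relevant Work}
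Stability of fractional matchings under cardinal utilities was studied by Caragiannis et al.\ \cite{cfkv} and by Chen, Roy and Sorge \cite{crs}, with a focus on welfare and computation. The closest work to ours is that of Narang and Narahari \cite{nn}. They obtain exact incentive compatibility on instances that can be solved by repeatedly matching mutual first choices. We place no such restriction on the instance.

Roth's theorem has several qualitative strengthenings. Alcalde and Barber\`a \cite{ab} showed that strategy-proofness conflicts with individual rationality and Pareto efficiency together. Takagi and Serizawa \cite{ts} showed that no strategy-proof rule always matches mutual first choices. Bade and Root \cite{br} characterized the rules that are group strategy-proof, efficient and gender-neutral.

Quantitative work has mostly measured instability summed over pairs. Ravindranath et al.\ \cite{rav} explored the trade-off with neural networks, and Sugano \cite{sug} computed optimal strategy-proof mechanisms for three agents per side. Kuwahara and Sugano \cite{ks} determined the minimum worst-case number of blocking pairs for deterministic group strategy-proof mechanisms, with and without individual rationality. Their lower bound, like ours, uses alternating sums over profiles. It relies on deviations by coalitions, while ours uses only individual deviations and applies to lotteries.

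The path in our mechanism comes from the path-growing algorithm of Drake and Hougardy \cite{dh} for maximum weight matching, which splits a greedy path into two matchings. Anshelevich and Sekar \cite{as} use successive favourite choices to build a tour in a truthful mechanism for a metric welfare problem. To our knowledge, the stability guarantee of such a path and its optimality have not been noticed before. We also use two standard tools: the description of strategy-proof rules by option sets \cite{barbera}, and the second moment method for subgraph counts \cite{jlr}.

\section{Preliminaries and Overview of Main Results}

\subsection{Definitions}
There is a set $M$ of $n$ men and a set $W$ of $n$ women. For an agent $a$, let $O(a)$ be the opposite side. An \emph{instance} gives a utility $u_a(b)\ge 0$ for every agent $a$ and every $b\in O(a)$. The vector $u_a$ is \emph{strict} if its entries are distinct and \emph{positive} if none is zero.

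A \emph{fractional matching} $\mu$ gives each man--woman pair a weight $\mu(a,b)=\mu(b,a)\ge0$, such that $\sum_b\mu(a,b)\le1$ for every agent $a$. It is \emph{integral} if all weights are $0$ or $1$. The utility of $a$ is $u_a(\mu)=\sum_b\mu(a,b)u_a(b)$. A \emph{mechanism} maps reported instances to fractional matchings.

\begin{definition}[$\epsilon$-Stability \cite{cfkv,nn}]
For $\epsilon\in[0,1)$, a fractional matching $\mu$ is $\epsilon$-stable if every $(m,w)\in M\times W$ satisfies
\[
u_m(\mu)\ge(1-\epsilon)\,u_m(w)\qquad\text{or}\qquad u_w(\mu)\ge(1-\epsilon)\,u_w(m).
\]
A mechanism is $\epsilon$-stable if its output is always $\epsilon$-stable for the reported instance.
\end{definition}

\begin{definition}[Incentive Compatibility]
A mechanism is incentive compatible (IC) if no agent can strictly increase its utility by misreporting, whatever the others report. It resists coalitional manipulations if no non-empty set of agents can jointly misreport so that all its members strictly gain.
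\end{definition}

\begin{definition}[Universal Incentive Compatibility]
A mechanism is universally IC if it is the expectation of a lottery, fixed independently of the reports, over IC mechanisms that always return integral matchings.
\end{definition}

This is the usual notion of universal truthfulness \cite{nr}. Honesty remains optimal even for an agent who knows the outcome of the lottery. Every universally IC mechanism is IC.

\begin{definition}[Vetoes]
A mechanism respects vetoes if its output has $\mu(a,b)=0$ whenever $a$ reports $u_a(b)=0$. A pair is mutually acceptable if each member has positive utility for the other.
\end{definition}

\subsection{Some Structural Observations}
In random serial dictatorship, the agents are ordered uniformly at random, and each one who is still unmatched takes a favourite remaining partner.

\begin{observation}
Neither random serial dictatorship nor the uniform matching is $\epsilon$-stable for any $\epsilon<1-1/n$.
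\end{observation}

Let every man have utility $1$ for a woman $w_1$, let every woman have utility $1$ for a man $m_1$, and let all other utilities be $0$. Under random serial dictatorship, $m_1$ and $w_1$ are matched only if one of them moves first. Both mechanisms therefore give this pair weight $1/n$, and both its members have utility $1/n$.

\begin{observation}\label{obs:menu}
Consider an IC mechanism with integral outputs. Fix an agent $a$, the reports of the others, and a set $\mathcal U$ of strict positive reports for $a$. Let $A$ be the set of partners that $a$ obtains from some report in $\mathcal U$. Then every report in $\mathcal U$ gives $a$ the best member of $A$ according to that report, or nobody if $A=\emptyset$.
\end{observation}

Otherwise, an agent whose true utilities equal that report would gain by switching to a report that obtains the best member of $A$. Taking $\mathcal U$ to have two elements and averaging over the lottery gives the following.

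\begin{observation}\label{obs:ordinal}
Under a universally IC mechanism, with the other reports fixed, two strict positive reports of $a$ that rank $O(a)$ in the same order give the same weights $\mu(a,\cdot)$.
\end{observation}

The mechanism may still use the cardinal values reported by $a$ to decide how other agents are matched.

\subsection{Overview of Main Results}
Our first result is the mechanism.

\begin{restatable}{theorem}{pathThm}\label{thm:path}
For every $n$ and all non-negative utilities, Algorithm~\ref{alg:path} is universally IC, resists coalitional manipulations, and is $1/2$-stable. Moreover, let $\mu$ be its output, let $S$ be a non-empty set of agents, and let $\nu$ be a fractional matching that uses only pairs inside $S$. Then some $a\in S$ has $u_a(\mu)\ge\frac12u_a(\nu)$.
\end{restatable}

\noindent No universally IC mechanism has a better constant.

\begin{restatable}{theorem}{tightThm}\label{thm:tight}
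For every $\epsilon\in[0,1/2)$ there is an $n_0$ such that, with at least $n_0$ agents per side, no universally IC mechanism is $\epsilon$-stable. This holds even if all utilities and reports are required to be strict and positive.
\end{restatable}

\noindent Once agents can veto partners, no constant survives.

\begin{restatable}{theorem}{vetoThm}\label{thm:veto}
Fix $\gamma\in(0,1)$ and $\epsilon\in[0,1)$. For all sufficiently large $n$, every universally IC mechanism that is defined on all non-negative utilities and respects vetoes has the following properties.
\begin{enumerate}[label=(\alph*)]
\item On some instance with at least $(1-\gamma)n$ disjoint mutually acceptable pairs, its output has total weight at most $\gamma n$.
\item It is not $\epsilon$-stable.
\end{enumerate}
\end{restatable}

\section{Results on Half-Stability and Incentive Compatibility}\label{sec:path}
The mechanism splits each agent's capacity in two. One half goes to whoever chooses the agent. In return, the agent chooses next, using the other half.

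\begin{algorithm}[ht]
\KwIn{Reported utilities $(u_a)_{a\in M\cup W}$}
\KwOut{A fractional matching $\mu$}
Let $a_1$ be a man fixed in advance\;
\For{$t=1,\dots,2n-1$}{
$a_{t+1}\gets$ the agent $b\in O(a_t)\setminus\{a_1,\dots,a_t\}$ that maximizes $u_{a_t}(b)$, with ties broken by a fixed order\;
}
$\mu_1\gets\{(a_1,a_2),(a_3,a_4),\dots,(a_{2n-1},a_{2n})\}$\;
$\mu_2\gets\{(a_2,a_3),(a_4,a_5),\dots,(a_{2n-2},a_{2n-1})\}$\;
$\mu\gets\frac12\mu_1+\frac12\mu_2$\;
\caption{The path mechanism}\label{alg:path}
\end{algorithm}

The sequence alternates between the sides, so a choice is available at every step and every agent appears exactly once. The running time is $O(n^2)$. Agents $a_1$ and $a_{2n}$ are half matched, and all others are fully matched.

\pathThm*

\begin{proof}
\emph{Incentives.} Let $a_1,\dots,a_{2n}$ be the sequence at the true profile. Suppose a coalition misreports, and let $a_t$ be its first member in this sequence. The agents $a_1,\dots,a_t$ are determined by the reports of $a_1,\dots,a_{t-1}$, which have not changed. So $a_t$ keeps its position, its predecessor and the set from which its successor is chosen. Its truthful successor was a best member of that set. Hence $a_t$ gains in neither $\mu_1$ nor $\mu_2$, and so does not gain in $\mu$. This proves resistance to coalitional manipulations. For coalitions of size one, it shows that the mechanisms returning $\mu_1$ and $\mu_2$ are each IC.

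\emph{Stability.} If $b\in O(a_t)$ appears after $a_t$, then $a_t$ could have chosen $b$. Therefore
\begin{equation}\label{eq:later}
u_{a_t}(\mu)\ \ge\ \tfrac12u_{a_t}(a_{t+1})\ \ge\ \tfrac12u_{a_t}(b).
\end{equation}
Applying \eqref{eq:later} to the earlier member of each pair gives $1/2$-stability. For the last claim, let $a$ be the first member of $S$ in the sequence. All its partners under $\nu$ appear later, so each is worth at most $2u_a(\mu)$ to it. Their weights sum to at most $1$, so $u_a(\nu)\le2u_a(\mu)$.
\end{proof}

The argument does not need two sides. On any publicly known graph of feasible pairs, let each agent choose among its unvisited neighbours. When it has none, start a new path at the first unvisited agent in a fixed order. Give every chosen edge weight $1/2$. The same proof then covers unbalanced markets and roommate markets.

\section{Results on the Limits of Universal Incentive Compatibility}\label{sec:lower}
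In Algorithm~\ref{alg:path}, a chosen agent has no say in being chosen. The weight on a pair may thus be useful to only one of its members, which explains the factor of two. To do better, a mechanism would have to seek out pairs who like each other. We show that in a suitable random market, a universally IC mechanism cannot do this.

\subsection{Menu Rules in a Random Market}
A \emph{list} of agent $a$ is a linear order of $O(a)\cup\{*\}$, where $*$ stands for an outside option. Agent $a$ \emph{likes} the agents listed before $*$. A pair is \emph{mutual} if its members like each other. We write $\Up_a(b)$ for the set of elements before $b$ in the list of $a$.

\begin{definition}[Menu Rule]
A menu rule maps profiles of lists to fractional matchings $x$, subject to the following condition. For every agent $a$ there is a random set $A_a\subseteq O(a)\cup\{*\}$, whose law depends only on the lists of the other agents, such that
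\begin{equation}\label{eq:menu}
x(a,b)=\Pr\big[\,b\in A_a,\ A_a\cap\Up_a(b)=\emptyset\,\big]\qquad\text{for all }b\in O(a).
\end{equation}
\end{definition}

We regard these laws as part of the rule. A lottery over menu rules is a menu rule. By \eqref{eq:menu}, the weight $x(a,b)$ depends on the list of $a$ only through $\Up_a(b)$, and on the list of $b$ only through $\Up_b(a)$.

Fix a constant $\lambda>0$ and let $n\ge2\lambda$. The \emph{random market} is generated as follows. Each man--woman pair independently receives one of four \emph{states}. It is mutual with probability $\lambda/n$. Each of the other three states (only he likes her, only she likes him, neither likes the other) has probability $(1-\lambda/n)/3$. Each agent $a$ also draws an independent, uniformly random \emph{base order} of $O(a)$. Its list consists of the agents it likes in base order, then $*$, then the remaining agents in base order.

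An agent thus likes about a third of the opposite side, and on average $\lambda$ of them like it back. Let $Y$ be the total weight that a rule places on mutual pairs.

\begin{proposition}\label{prop:mutual}
For every fixed $\lambda>0$, we have $\E Y=o(n)$ as $n\to\infty$, uniformly over all menu rules.
\end{proposition}

The proof shows that the expected weight of a mutual pair hardly changes when the woman is given one more mutual partner. It then hardly changes when she is given any fixed number of them. Since her capacity is $1$, the weight must have been close to zero from the start.

\subsection{Cancellation on Four-Cycles}
Suppose two lists have been chosen for an agent $a$. For a function of the profile, $\Delta_a$ denotes its value at the second list minus its value at the first.

\begin{lemma}\label{lem:cycle}
Fix a menu rule, a man $i$, and disjoint sets $T,R\subseteq W$. Let
\[
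G=\Pr[\,T\subseteq A_i,\ R\cap A_i=\emptyset\,],
\]
a function of the lists of the agents other than $i$. Let $p,q\in T$ be distinct and let $\ell\ne i$ be a man. Choose two lists for $p$ that coincide once $\ell$ is deleted, and two such lists for $q$. Choose two lists for $\ell$ that put $p$ and $q$ in the same relative order. Then, with all other lists fixed,
\[
\Delta_p\Delta_q\Delta_\ell\,G=0.
\]
\end{lemma}

\begin{proof}
Regard $Q=\Delta_p\Delta_qG$ as a function of an arbitrary list of $\ell$. We first show that it depends on this list only through $\Up_\ell(p)$.

For each $S\subseteq T\setminus\{p\}$, fix a list of $i$ with $\Up_i(p)=R\cup S$, and let $x^S$ be the output when $i$ submits it. By inclusion--exclusion and \eqref{eq:menu},
\[
G=\sum_{S\subseteq T\setminus\{p\}}(-1)^{|S|}\,x^S(i,p).
\]
If $\Up_p(i)$ is the same in the two lists of $p$, then $\Delta_pG=0$ and $Q=0$. Otherwise its two values are $Z$ and $Z\cup\{\ell\}$, for some set $Z$ containing neither $i$ nor $\ell$. By \eqref{eq:menu} for agent $p$,
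\[
\Delta_p\,x^S(i,p)=\pm\Pr[\,i\in A_p,\ \ell\in A_p,\ A_p\cap Z=\emptyset\,].
\]
This probability also equals $x^S(p,\ell)$ at a list of $p$ with $\Up_p(\ell)=Z$, minus $x^S(p,\ell)$ at a list of $p$ with $\Up_p(\ell)=Z\cup\{i\}$. The signs and the auxiliary lists do not depend on the lists of $q$ or $\ell$. So $Q$ is a fixed signed sum of weights $x(p,\ell)$, taken at profiles in which only the list of $\ell$ is left variable. Each of these weights depends on that list only through $\Up_\ell(p)$, and hence so does $Q$.

By symmetry, $Q$ also depends on the list of $\ell$ only through $\Up_\ell(q)$. Now take any list of $\ell$ with $p$ before $q$. Moving $q$ to the end preserves $\Up_\ell(p)$. Moving $p$ to the front afterwards preserves $\Up_\ell(q)$. Neither move changes $Q$, and at the end $\Up_\ell(p)=\emptyset$. Thus $Q$ takes a single value on all lists with $p$ before $q$. Likewise, it takes a single value on all lists with $q$ before $p$. Hence $\Delta_\ell Q=0$.
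\end{proof}

The next lemma turns this identity into a bound that decays faster than any exponential. For a bit $s$, let $\chi(s)=2s-1$, and let $\Delta_s$ denote the value at $s=1$ minus the value at $s=0$.

\begin{lemma}\label{lem:factorial}
Let $T$ and $B$ be sets of size $k$, and let $g:\{0,1\}^{T\times B}\times\{0,1\}^B\to[0,1]$ satisfy
\[
\Delta_{y_{p\ell}}\Delta_{y_{q\ell}}\Delta_{z_\ell}\,g(y,z)=0\qquad\text{for all }\ell\in B\text{ and all distinct }p,q\in T.
\]
Draw a bijection $\sigma:T\to B$ and vectors $t\in\{0,1\}^T$, $z\in\{0,1\}^B$, independently and uniformly. Set $y^{\sigma,t}_{p\ell}=t_p$ if $\ell=\sigma(p)$, and $y^{\sigma,t}_{p\ell}=0$ otherwise. Then
\[
\Big|\,\E\Big[g(y^{\sigma,t},z)\prod_{p\in T}\chi(t_p)\prod_{\ell\in B}\chi(z_\ell)\Big]\Big|\ \le\ \frac1{k!}.
\]
\end{lemma}

\begin{proof}
Let $D(y)=\sum_zg(y,z)\prod_\ell\chi(z_\ell)$, so that $|D(y)|\le2^k$. Write $D$ as a multilinear polynomial in $y$. By hypothesis $\Delta_{y_{p\ell}}\Delta_{y_{q\ell}}D=0$, so no monomial of $D$ contains two variables with the same index $\ell$. Since $|T|=|B|$, a monomial that involves every $p\in T$ must be $\prod_py_{p\sigma(p)}$ for some bijection $\sigma$. Let $d_\sigma$ be the coefficient of this monomial.

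The operation $F\mapsto\sum_tF(t)\prod_p\chi(t_p)$ sends $\prod_{p\in T}t_p$ to $1$, and sends every monomial that misses some $t_p$ to $0$. Applying it to $D(y^{\sigma,t})$ gives $d_\sigma$. So the expectation in the lemma equals
\[
\frac1{4^k\,k!}\sum_\sigma d_\sigma .
\]
Now apply the same operation to $D$ after substituting $y_{p\ell}=t_p$ for \emph{all} $\ell$. The result is $\sum_\sigma d_\sigma$. It is also a signed sum of $2^k$ values of $D$, so its absolute value is at most $4^k$.
\end{proof}

\subsection{Planting Patterns}
To use Lemma~\ref{lem:factorial} we will insert a finite configuration into the random market. We need to know that the rule cannot notice this.

A \emph{pattern} $H$ is a finite set of vertices, each marked as a man or a woman, with states prescribed for some of the man--woman pairs. To \emph{plant} $H$, map its vertices to distinct agents of the correct sides uniformly at random, and give the prescribed pairs their states. All other states and all base orders are drawn as in the random market. We write $\E_H$ for expectation in this experiment, and identify vertices with their images.

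\begin{lemma}\label{lem:plant}
Let the vertices of a pattern $H$ be partitioned into $V_1$ and $V_2$. Suppose that no pair between $V_1$ and $V_2$ is prescribed to be mutual, and that the pairs prescribed to be mutual inside $V_2$ form a forest. Let $H_1$ be the restriction of $H$ to $V_1$. Then, for every menu rule and every man $i$ and woman $p$ in $V_1$,
\[
\big|\E_H\,x(i,p)-\E_{H_1}x(i,p)\big|=O(n^{-1/2}),
\]
where the constant depends only on $H$ and $\lambda$.
\end{lemma}

\begin{proof}
Fix the images of $V_1$ and work in the market with $H_1$ planted there. For each placement $\psi$ of $V_2$ on distinct remaining agents of the correct sides, let $I_\psi$ indicate that all remaining prescriptions of $H$ hold. Let $J=\sum_\psi I_\psi$. Conditioning on $I_\psi=1$ is the same as planting $H$ with placement $\psi$, and all the $I_\psi$ have the same mean. So the expectation of $x(i,p)$ with $H$ planted is $\E[J\,x(i,p)]/\E J$. As $0\le x(i,p)\le1$, this differs from $\E\,x(i,p)$ by at most $\sqrt{\operatorname{Var}J}/\E J$.

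Let $v=|V_2|$, and let $e$ be the number of pairs prescribed to be mutual inside $V_2$. Every non-mutual state has probability at least $1/6$, so $\E J=\Theta(n^{v-e})$.

Two placements with disjoint images involve disjoint sets of pairs, so their indicators are independent. For $s\ge1$, there are $O(n^{2v-s})$ pairs of placements whose images share exactly $s$ agents. The pairs that both placements require to be mutual form a forest on these $s$ agents, so there are at most $s-1$ of them. Both indicators therefore equal $1$ with probability $O(n^{-2e+s-1})$. Summing over $s$ gives $\operatorname{Var}J=O(n^{2v-2e-1})$, which proves the lemma.
\end{proof}

\subsection{Mutual Pairs Are Rarely Matched}
For $K\ge1$, the \emph{$K$-star} is the pattern with one woman and $K$ men in which all $K$ pairs are mutual. When it is planted, these pairs have the same expected weight, which we call $s_K$. The woman's capacity and the definition of $Y$ give
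\begin{equation}\label{eq:stars}
s_K\le\frac1K\qquad\text{and}\qquad \E Y=\lambda n\,s_1.
\end{equation}

\begin{lemma}\label{lem:step}
For every $K\ge1$, every even $k\ge2$ and every menu rule,
\[
|s_{K+1}-s_K|\le4\,(2/k!)^{1/k}+O(n^{-1/2}),
\]
where the constant depends only on $K$, $k$ and $\lambda$.
\end{lemma}

\begin{proof}
Let $r=k^2\,k!$. We define a random pattern. Its vertices are a man $i$, a set $T_0$ of $r$ women, a set $B_0$ of $r$ further men, and, for each $p\in T_0$, another $K-1$ men called the companions of $p$. Draw a bijection $\sigma:T_0\to B_0$ and bits $(t_p)_{p\in T_0}$, $(z_\ell)_{\ell\in B_0}$, independently and uniformly. For all $p\in T_0$ and $\ell\in B_0$, prescribe the following.
\begin{itemize}
\item Woman $p$ forms a mutual pair with each of her companions.
\item Woman $p$ likes $i$, and $i$ does not like $p$.
\item Woman $p$ likes $\ell$ exactly when $\ell=\sigma(p)$ and $t_p=1$. Man $\ell$ likes $p$ exactly when $z_\ell=1$.
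\end{itemize}
Plant this pattern, and then draw $A_i$ from its law at the resulting profile. Let $R_p$ be the set of women whom $i$ likes and who precede $p$ in his base order. Note that $R_p\cap T_0=\emptyset$. Define
\[
\xi_p=\mathbf 1[\,p\in A_i,\ R_p\cap A_i=\emptyset\,],\qquad
X_p=\chi(t_p)\,\chi(z_{\sigma(p)})\,\xi_p,\qquad
\bar X=\frac1r\sum_{p\in T_0}X_p.
\]

\emph{The first moment.} Fix $p$ and condition on $(\sigma,t,z)$. Let $H$ be the pattern obtained by making $i$ like $p$. This changes only the list of $i$, so it preserves the law of $A_i$, and it makes $\Up_i(p)=R_p$. By \eqref{eq:menu}, the conditional mean of $\xi_p$ is $\E_H\,x(i,p)$.

The pairs prescribed to be mutual in $H$ form vertex-disjoint stars centred at the women of $T_0$. The star of $p$ contains $i$ and her companions. It also contains $\sigma(p)$ exactly when $t_p=z_{\sigma(p)}=1$. Apply Lemma~\ref{lem:plant} with $V_1$ equal to the vertex set of this star. Up to $O(n^{-1/2})$, the conditional mean of $\xi_p$ is $s_{K+1}$ if $t_p=z_{\sigma(p)}=1$, and $s_K$ otherwise. The number of possible patterns does not depend on $n$, so averaging gives
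\begin{equation}\label{eq:first}
\E\bar X=\tfrac14(s_{K+1}-s_K)+O(n^{-1/2}).
\end{equation}

\emph{The $k$-th moment.} Fix $T\subseteq T_0$ of size $k$. Condition on the placement of the vertices, all base orders and all unprescribed states. Condition also on $\sigma$ and $t$ outside $T$, which determines $B=\sigma(T)$, and on $z$ outside $B$. The set $R=\bigcup_{p\in T}R_p$ is now fixed. What remains of $(\sigma,t,z)$ is distributed as in Lemma~\ref{lem:factorial}.

For arbitrary $y\in\{0,1\}^{T\times B}$ and $z\in\{0,1\}^B$, complete the profile as follows. Woman $p\in T$ likes $\ell\in B$ exactly when $y_{p\ell}=1$. Man $\ell\in B$ likes all of $T_0$ if $z_\ell=1$, and none of $T_0$ otherwise. Let $g(y,z)$ be the value of $\Pr[T\subseteq A_i,\ R\cap A_i=\emptyset]$ at this profile.

Changing $y_{p\ell}$ only moves $\ell$ in the list of $p$. Changing $z_\ell$ changes only the list of $\ell$, and it preserves the relative order of the women in $T_0$. By Lemma~\ref{lem:cycle}, $g$ satisfies the hypothesis of Lemma~\ref{lem:factorial}. Given the profile, the mean of $\prod_{p\in T}\xi_p$ is $g(y^{\sigma,t},z)$. Applying Lemma~\ref{lem:factorial} and removing the conditioning, we obtain
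\[
\Big|\E\prod_{p\in T}X_p\Big|\le\frac1{k!}.
\]
Expand $\bar X^k$ as an average over $k$-tuples from $T_0$. At most a fraction $k^2/r=1/k!$ of the tuples have a repeated entry, and $|X_p|\le1$. Hence $\E\bar X^k\le2/k!$. Since $k$ is even, Jensen's inequality gives $|\E\bar X|\le(2/k!)^{1/k}$. Together with \eqref{eq:first}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mutual}]
By \eqref{eq:stars} and Lemma~\ref{lem:step}, for every fixed $K$ and even $k$,
\[
\frac{\E Y}{\lambda n}=s_1\le\frac1K+4K\,(2/k!)^{1/k}+O(n^{-1/2}),
\]
uniformly over menu rules. Since $(k!)^{1/k}\to\infty$, the right side becomes arbitrarily small if we choose first $K$, then $k$, and then $n$ large enough.
\end{proof}

We will use the proposition in the following form.

\begin{corollary}\label{cor:profile}
Fix $\gamma\in(0,1)$. For all sufficiently large $n$, every menu rule has a profile at which
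\begin{enumerate}[label=(\roman*)]
\item the total weight on mutual pairs is at most $\gamma n$, and
\item there is a mutual pair between every set of at least $\gamma n$ men and every set of at least $\gamma n$ women.
\end{enumerate}
\end{corollary}

\begin{proof}
Draw the random market with $\lambda=2/\gamma^2$. By Proposition~\ref{prop:mutual} and Markov's inequality, (i) fails with probability $o(1)$. By a union bound over the two sets, (ii) fails with probability at most $4^n(1-\lambda/n)^{\gamma^2n^2}\le(4e^{-2})^n=o(1)$.
\end{proof}

\subsection{Impossibility of Beating One Half}

\tightThm*

\begin{proof}
Suppose there is a universally IC, $\epsilon$-stable mechanism with $N$ agents per side, where $N$ is large in terms of $\epsilon$. Choose $\delta\in(0,1/2)$ so small that
\[
\beta:=(1-\epsilon)(1-\delta)-\delta>\tfrac12,
\]
and let $\gamma=\beta-\frac12$. Call a utility \emph{high} if it lies in $[1-\delta,1]$ and \emph{low} if it lies in $(0,\delta]$. All reports below are strict and use only high and low utilities. For such a report,
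\begin{equation}\label{eq:high}
u_a(b)\text{ is high and }u_a(\mu)\ge(1-\epsilon)u_a(b)\quad\Longrightarrow\quad\sum_{c:\ u_a(c)\text{ high}}\mu(a,c)\ge\beta,
\end{equation}
because the low partners contribute at most $\delta$ to $u_a(\mu)$.

\emph{The instances.} Let $n=\lfloor N/2\rfloor$, and call $n$ men and $n$ women \emph{central}. Give each central agent $a$ its own \emph{admirer} $a^*$, a non-central agent of the opposite side. The admirer always reports the same utilities, high for $a$ and low for everyone else. If $N$ is odd, the two leftover agents also have fixed reports.

Each list of a central agent $a$, over the opposite central agents and $*$, is encoded as a report. Replace $*$ by $a^*$, and append the remaining agents of the opposite side in a fixed order. Along this ranking fix strictly decreasing utilities that are high for the agents $a$ likes and low for all others, including $a^*$.

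The weights on central pairs now form a menu rule. To see this, take an integral mechanism in the lottery and apply Observation~\ref{obs:menu} to the encoded reports of $a$. Delete the appended agents from the resulting set $A$, and rename $a^*$ as $*$. The deleted agents always come after every central agent, so \eqref{eq:menu} holds. Averaging over the lottery preserves this.

Take the profile given by Corollary~\ref{cor:profile}, and let $\mu$ be the output on the instance that encodes it.

\emph{Each central agent $a$ has weight at most $1-\beta$ on the central agents it does not like.} Change the report of $a$ alone, keeping its ranking, so that the high utilities are those for $a^*$ and for the agents it likes. By Observation~\ref{obs:ordinal}, the weights $\mu(a,\cdot)$ do not change. In the new instance, apply $\epsilon$-stability and \eqref{eq:high} to the pair $(a,a^*)$. Either $a$ has total weight at least $\beta$ on $a^*$ and the agents it likes, or $\mu(a,a^*)\ge\beta$. In both cases, at most $1-\beta$ is left for the central agents it does not like.

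\emph{A violating pair.} Return to the encoded instance. Call a central agent \emph{content} if it has weight at least $\beta$ on the agents it likes. If a man likes a woman, then either the pair is mutual or she does not like him. By (i) and the previous step, the total weight on pairs in which the man likes the woman is at most $\gamma n+(1-\beta)n$. So the number of content men is at most
\[
\frac{\gamma+1-\beta}{\beta}\,n=\frac{\beta-\gamma}{\beta}\,n\le(1-\gamma)n.
\]
The same bound holds for women. By (ii), there is a mutual pair in which neither member is content. Its members have high utility for each other, so by \eqref{eq:high} this pair violates $\epsilon$-stability, a contradiction.
\end{proof}

\subsection{The Case of Vetoes}

\vetoThm*

\begin{proof}
Encode each list as a report with strictly decreasing utilities in $[1/2,1]$ for the liked agents and utility $0$ for the rest. The mutual pairs are then exactly the mutually acceptable pairs. There are finitely many encoded instances, so with probability one the integral mechanism drawn from the lottery respects vetoes on all of them.

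Fix such an integral mechanism, an agent $a$ and the lists of the others. Let $A_a$ consist of $*$ and the partners that $a$ obtains from some list. Given any list of $a$, consider the first element of $A_a$ on it. If this is an agent $b$, then $a$ likes $b$, and IC forces $a$ to be matched to $b$. If it is $*$, then $a$ vetoes every partner it could obtain and is unmatched. So \eqref{eq:menu} holds. The given mechanism therefore induces a menu rule, and all its weight lies on mutual pairs.

For (a), take the profile from Corollary~\ref{cor:profile}. By (i), the total weight is at most $\gamma n$. By (ii), a maximal set of disjoint mutual pairs leaves fewer than $\gamma n$ agents uncovered on each side.

For (b), use the corollary with $\gamma'=(1-\epsilon)/4$ in place of $\gamma$. The utilities of the agents on either side sum to at most $\gamma'n$. So at least $n/2\ge\gamma'n$ agents on each side have utility less than $(1-\epsilon)/2$. By (ii), two of them form a mutual pair. Each values the other at $1/2$ or more, so the pair violates $\epsilon$-stability.
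\end{proof}

\section{Conclusions and Future Work}
With non-negative utilities, exact incentive compatibility for both sides is compatible with $1/2$-stability in markets of every size. For universally IC mechanisms, this constant is the best possible as the market grows. For the same class, no constant is possible if agents can veto partners.

The main open question is whether mechanisms that are IC only in expectation can do better. Our lower bound uses universality in two places. It supplies the random set $A_i$ whose moments are taken in Lemma~\ref{lem:step}, and it makes an agent's own weights depend only on its ranking. Neither property holds for all IC mechanisms. It would also be interesting to know how fast the best factor approaches $1/2$ as $n$ grows, whether Theorem~\ref{thm:path} can be achieved with every agent fully matched, and what the right constant is in many-to-one markets.

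\end{document}
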